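# Near-Optimal Fastest-$k$ Policies for Non-Convex Learning under General Response-Time Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master wants to minimize the average of $n$ smooth, possibly non-convex losses, each stored at one worker. A job returns one gradient after a random time. These times are iid, and jobs may be cancelled. For every response-time distribution with $\Pr(X\le x)=O(x)$, we determine the minimax wall-clock time needed to reach an $\varepsilon$-stationary point, up to powers of $\log n$. For Polyak–Łojasiewicz losses, our bounds match up to one further logarithm of the accuracy. The lower bound covers all randomized protocols, synchronous or not. It is attained by fastest-$k$ rounds with timeouts, in which $k$ repeatedly rises and falls. We also obtain two separations in the high-accuracy regime. With exponential response times, every protocol that never cancels a job is slower than the optimum by a factor $\tilde\Omega(n^{1/6})$. With gamma response times of shape above $2$ and heterogeneous data, every fastest-$k$ policy with nondecreasing $k$ is polynomially slower than the optimum, whatever its update rule.

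## I. Introduction

A master splits a data set among $n$ workers, without redundancy, and wants to minimize
$$F(w)=\frac1n\sum_{i=1}^n f_i(w),$$
where $f_i$ is the loss on the data of worker $i$. In *fastest-$k$ SGD*, the master broadcasts the model, averages the first $k$ gradients to arrive, and cancels the remaining jobs. A small $k$ gives short rounds but noisy steps.

Kas Hanna, Bitar, Parag, Dasari and El Rouayheb [1] proposed increasing $k$ during the run. They optimized an upper bound on the error of this method, and their simulations showed it outperforming both fixed $k$ and asynchronous SGD. Their aim was the smallest possible error at a given wall-clock time. This leaves three questions:

- What is the best error–runtime trade-off of *any* protocol in this model?
- Is it enough to increase $k$?
- Could a better asynchronous algorithm reverse the comparison?

We answer these questions for smooth non-convex losses and for Polyak–Łojasiewicz (PL) losses. The PL inequality is the only consequence of strong convexity needed for the error bound on which [1] builds.

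The answers depend on a particular feature of the model. Comparing $\nabla f_i$ at two nearby points cancels most of the noise, but the master cannot make a given worker respond quickly twice. The optimal runtime is therefore governed by pairs of responses from the same worker, and involves two order statistics of the response times.

### A. Related work

*1) Distributed SGD.* Dutta et al. [2] analyzed fastest-$k$ and asynchronous SGD under random response times. Optimal time complexities for bounded-variance stochastic oracles are known for fixed worker speeds [4] and for arbitrary speed profiles [5]. Random computation times are treated in [6], which uses timeouts, and in [7], which shows that synchronous methods are often nearly optimal. Variance reduction in wall-clock time is studied in [8], with a gap between the upper and lower bounds. None of these results determines the optimal time for a smooth finite sum in the model of [1]. Our use of timeouts goes back to Luby, Sinclair and Zuckerman [9].

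*2) Single-node SGD.* SPIDER, SNVRG and PAGE [10]–[12] use about $\sqrt n$ gradients per descent step, but evaluate each sampled component at two points. The bound for non-convex SAGA is $n^{2/3}$ [13]. Our algorithm borrows the nested levels of [11] and the descent inequality of [12]. Estimating a change from the overlap of two samples, with inverse-probability weights, is classical in survey sampling [18], [19].

Our converse uses randomly rotated chains, as in [14], [15], and Gaussian conditioning of the kind used in [17]. Lower bounds for individually smooth finite sums appear in [16], for algorithms that choose the component to query. Those bounds do not depend on the delay between two responses of one worker, which is the quantity we need to control.

### B. Our contributions

We give a formula for the minimax runtime in terms of the response-time distribution, tight up to logarithms (Theorem 1). It identifies the accuracy up to which plain fastest-$k$ SGD is nearly optimal, and the policy that should replace it afterwards.

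The converse rests on one inequality (Proposition 1): a response carries information inversely proportional to the *square* of the age of that worker's previous response. The same inequality gives polynomial lower bounds against nondecreasing $k$, against all asynchronous protocols without cancellation, and against shuffled polling orders.

Our hard instances are high-dimensional and non-convex. We do not claim these lower bounds for strongly convex losses, for replicated data, or for jobs that return several gradients. The algorithm is tuned using the problem parameters and the response-time distribution.

## II. Preliminaries

Throughout, $n\ge2$, $\log$ has base $2$, and $C,c_0,c_1,\dots$ are positive absolute constants, where $C$ may change from line to line. The symbols $\tilde O,\tilde\Omega$ hide powers of $\log n$.

**Losses.** We assume $F(0)-F^\star\le\Delta$ and, for all $w,w'$,
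$$\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|^2\le L^2\|w-w'\|^2,$$
$$\frac1n\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2\le\sigma^2+\|\nabla F(w)\|^2 .$$
The second condition has the form used in [2], [3]. The value $\sigma=\infty$ is allowed. We consider two goals.

- **Stationarity:** find $w$ with $\|\nabla F(w)\|\le\varepsilon$. Put $T=L\Delta/\varepsilon^2$ and $N=\min\{n,1+\sigma^2/\varepsilon^2\}$. We assume $T\ge2$.
- **PL:** given that $\|\nabla F\|^2\ge2c(F-F^\star)$ with $c\le L$, find $w$ with $F(w)-F^\star\le\varepsilon$. Put $T=L/c$ and $N=\min\{n,1+\sigma^2/(c\varepsilon)\}$. We assume $\Delta\ge150\,\varepsilon\log n$.

Thus $T$ is the number of gradient steps needed (per halving of the error in the PL case), and $N$ is the batch size that SGD needs.

**Protocols.** At any time, the master may start a job at any point $w$ on any worker $i$. A worker runs one job at a time, and the master may cancel it. Otherwise the job returns $f_i(w)$ and $\nabla f_i(w)$ after an independent time $X$ with distribution function $G$. We assume $0<\sup_{x>0}G(x)/x<\infty$.

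The master's decisions are arbitrary measurable functions of the past and of private randomness, with finitely many starts in finite time. Let $t^\star$ be the infimum of the deadlines by which some protocol reaches the goal with probability at least $2/3$, on every instance in every dimension.

**Waiting times.** For real $0<k\le n$ and $\tau>0$, define
$$\nu_k=\inf_{x>0}\,x\max\Big\{1,\frac{k}{nG(x)}\Big\},\qquad \psi(\tau)=\min\Big\{1,\sup_{0<x\le\tau}\frac{\tau G(x)}x\Big\}.$$
The quantity $\nu_k$ replaces the mean order statistic $\mu_k$ of [1] when jobs may be restarted. Both $\nu$ and $\psi$ are nondecreasing. Directly from the definitions, for $\lambda\ge1$,
$$\nu_{\lambda k}\le\lambda\nu_k,\qquad \nu_{n\psi(\tau)}\le\tau,\qquad \psi(\tau/\lambda)\le\psi(\tau)/\lambda\ \text{ if }\psi(\tau)<1. \tag{1}$$

A fastest-$k$ round *with timeout $x$* restarts every unfinished job each $x$ time units, until $k$ distinct workers have responded. Ties are broken at random, so the responders form a uniform $k$-subset.

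**Lemma 1.** *(a) With a suitable timeout, a fastest-$k$ round has expected duration at most $C\nu_k\log n$.*

*(b) Fix any protocol, a worker and a stopping time. The probability that the worker starts and completes a job within the next $\tau$ time units is at most $2\psi(\tau)$. If $\psi(\tau)\le1/2$, the same bound holds for the expected number of such jobs.*

*Proof.* (a) Choose $x$ attaining $\nu_k$ within a factor $2$. If $k\le n/2$, the number of workers that succeed within $\lceil8k/(nG(x))\rceil$ periods is binomial with mean at least $k$. It is therefore at least $k$ with probability at least $1/2$. If $k>n/2$, all workers succeed within $1+(1+\ln n)/G(x)$ periods in expectation.

(b) We may assume $\psi(\tau)\le1/2$. For a job started in the window, let $x\le\tau$ be the time it would run inside the window if it never finished. This time is independent of the job's own duration. Given $x$, the job completes with probability $G(x)\le\psi(\tau)x/\tau\le1/2$, and it occupies the worker for expected time at least $x/2$. The total occupation is at most $\tau$. Summing over jobs proves the claim. ∎

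Applying (b) to short windows shows that the expected number of jobs completed by a given deadline is bounded, uniformly over protocols.

## III. Theoretical Analysis

Define
$$\omega=\inf\Big\{\nu_k+\frac{\nu_K}{P}\ :\ 0<k\le K\le n,\ \ 1\le P\le T,\ \ kK\ge nP^2\Big\}. \tag{2}$$
This is the time per step of a policy that waits for $k$ workers at every step and for $K$ workers every $P$ steps. The constraint asks that a small round and a large round share $P^2$ workers on average.

**Theorem 1 (Optimal error–runtime trade-off).** *Let $\Theta=\nu_N+T\min\{\nu_N,\omega\}$. For stationarity,*
$$\frac{\Theta}{C\log^3n}\ \le\ t^\star\ \le\ C\,\Theta\log^3n .$$
*The same bounds hold for the PL goal, with the upper bound multiplied by $\log(\Delta/\varepsilon)$. The lower bounds hold even if every $f_i$ is $L$-smooth. The upper bounds are attained by fastest-$k$ rounds with timeouts, each of which broadcasts the current model.*

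Plain fastest-$k$ SGD with $k$ of order $N$ takes time about $T\nu_N$. Raising $k$ with the accuracy, as proposed in [1], is therefore nearly optimal while $\nu_N\le\omega$. Beyond that point, the optimal time per step stops growing.

**Example 1.** Let $T\ge n$. A gamma distribution of fixed shape $\alpha\ge1$ and unit scale has $G(x)\asymp x^\alpha$ on $(0,1]$. Up to constants, we obtain the following values.

| Response time | $\nu_k$ | $\omega$ | Optimal $(k,K,P)$ |
|---|---|---|---|
| $x_0+\mathrm{Exp}(1)$ | $x_0+k/n$ | $x_0+n^{-1/2}$ | $(\sqrt n,\sqrt n,1)$ |
| Gamma, $1\le\alpha\le2$ | $(k/n)^{1/\alpha}$ | $n^{-1/(2\alpha)}$ | $(\sqrt n,\sqrt n,1)$ |
| Gamma, $\alpha>2$ | $(k/n)^{1/\alpha}$ | $n^{-1/(\alpha+2)}$ | $(n^{2/(\alpha+2)},\,n,\,n^{1/(\alpha+2)})$ |

To verify optimality in the gamma case, note that the product of the two terms in (2) is at least of order $n^{-1/\alpha}P^{2/\alpha-1}$. For $\alpha\le2$, this is smallest at $P=1$. For $\alpha>2$, use the product bound when $P\le n^{1/(\alpha+2)}$, and use $k\ge P^2$ otherwise. The first row follows from the product bound with $\alpha=1$.

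We now state the inequality behind the converse. Split a run into $S$ consecutive intervals at stopping times.

- A completed job is *fresh* if it starts and completes in the same interval.
- Its *age* $a$ is the number of interval boundaries between its start and the start of the same worker's previous completed job. If there is no such job, $a=\infty$.

Put
$$Y=\sum_{\text{fresh jobs}}\Big(\frac1N+\frac1{(1+a)^2}\Big).$$

**Proposition 1 (Progress is limited by recent repeat responses).** *Let the timing randomness be independent of the instance. Suppose that the expected number of completed jobs is bounded, and that*
$$\mathbb E[S+Y]\le c_0T/\log^2n .$$
*Suppose both bounds hold uniformly over dimensions and over all non-anticipating ways of answering the jobs. Then, for either goal, the protocol succeeds with probability less than $2/3$ on some instance in which every $f_i$ is $L$-smooth.*

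The proof is in the Appendix. Let $Y_\infty$ count the fresh jobs, and let $Y_j$ count those of age less than $j$. Rounding $1+a$ up to a power of two gives
$$Y\le\frac{5Y_\infty}N+4\sum_{j}\frac{Y_j}{j^2}, \tag{3}$$
where $j$ ranges over the powers of two up to $\min\{\sqrt n,2S\}$.

*Proof of the lower bound in Theorem 1.* We first show that $t^\star\ge\nu_N/128$. Put $(A,\gamma^2)=(L,4\varepsilon^2)$ for stationarity and $(A,\gamma^2)=(c,4c\varepsilon)$ for PL. Let
$$m=\big\lceil n/\min\{n,1+\sigma^2/\gamma^2\}\big\rceil\le8n/N,\qquad f_i(w)=\tfrac A2w^2\pm\gamma\tfrac nm\mathbf 1[i\le m]\,w\quad(w\in\mathbb R).$$
Both signs give admissible instances, and no point solves both. By (1), $\psi(\nu_N/128)\le N/(64n)$. By Lemma 1(b), one of the first $m$ workers responds by time $\nu_N/128$ with probability at most $1/4$. Hence the success probability is at most $5/8$ for one of the signs.

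This bound suffices if $T\le C\log^2n$. Otherwise, put $\tau_0=\min\{\nu_N,\omega\}/4$. Then
$$n\psi(\tau_0)<N,\qquad n\psi(\tau_0)\psi(j\tau_0)<j^2\quad(1\le j\le T). \tag{4}$$
The first inequality follows from (1). If the second failed, the choice $k=n\psi(\tau_0)$, $K=n\psi(j\tau_0)$, $P=j$ would give $\omega\le2\tau_0$, a contradiction.

Use $S\le T/2$ intervals of length $\tau=\tau_0/(2\log n)$, so that $\psi(\tau)\le\psi(\tau_0)/(2\log n)$. Fix a worker and an interval. The expected number of its fresh jobs in that interval is at most $2\psi(\tau)$.

For a fresh job to have age less than $j$, the worker must first start and complete a job within the window of $j$ intervals ending with this one. That has probability at most $2\psi(j\tau)$. Applying Lemma 1(b) again after the first such completion, the expected number of fresh jobs of age less than $j$ is at most $4\psi(j\tau)\psi(\tau)$. By (3) and (4),
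$$\mathbb EY\le CSn\psi(\tau)\Big(\frac1N+\sum_j\frac{\psi(j\tau)}{j^2}\Big)\le CS .$$
Proposition 1 now rules out the deadline $S\tau$ with $S=\lfloor c_2T/\log^2n\rfloor$, for a small enough $c_2$. ∎

## IV. Adaptive Fastest-$k$ Algorithm

The basic operation is $\mathrm{Collect}(q)$: draw a $\mathrm{Binomial}(n,q)$ number, and run one round at the current model that waits for that many workers. Each worker belongs to the returned set independently with probability $q$. By Lemma 1(a) and (1), the expected duration is at most $C\nu_{nq}\log n$.

The algorithm has levels $\ell=0,\dots,h$, with periods $P_\ell$ and sizes $K_\ell$.

- If $\nu_N\le\omega$, take $h=0$, $P_0=1$ and $K_0=N$. This is fastest-$k$ SGD with a random $k$.
- Otherwise, choose a feasible triple in (2), with $P$ an integer and $\nu_k+\nu_K/P\le4\omega$. Set $(P_0,K_0)=(1,k)$ and $(P_\ell,K_\ell)=2^{\ell-1}(P,K)$ for $\ell\ge1$. Let $h\ge1$ be the first level with $K_h\ge N$. Since $K\ge\sqrt n$, we have $h\le2+\frac12\log n$.

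Put $\lambda=100\log n$ and $q_\ell=\min\{1,\lambda K_\ell/n\}$. For $\ell<h$, put $q'_\ell=q_{\ell+1}$ if $q_\ell P_{\ell+1}/P_\ell\le1/2$, and $q'_\ell=1$ otherwise. Write $j_\ell=P_\ell\lfloor j/P_\ell\rfloor$.

Each level below $h$ stores the gradients of a *reference set* $A_\ell$ and compares them with later *probes*. Reusing a reference set requires care, because the iterates come to depend on the overlaps already observed. We correct for this exactly. Suppose $s$ probes have already been compared with the current $A_\ell$. Put $\pi_i=1$ if worker $i$ appeared in one of these overlaps or if $q'_\ell=1$. Otherwise put
$$\pi_i=\frac{q'_\ell(1-q_\ell)^s}{1-q'_\ell+q'_\ell(1-q_\ell)^s}. \tag{5}$$

**Algorithm 1.** Set $w_0=0$ and $\bar T=\lceil200T\rceil$. For $j=0,\dots,\bar T-1$:

1. For each $\ell=h,h-1,\dots,0$ such that $P_\ell$ divides $j$:
   - If $\ell<h$ and $P_{\ell+1}$ divides $j$, set $A_\ell\leftarrow\mathrm{Collect}(q'_\ell)$.
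   - Set $B_\ell\leftarrow\mathrm{Collect}(q_\ell)$.
   - If $\ell=h$, set $D_h\leftarrow\frac1{nq_h}\sum_{i\in B_h}\nabla f_i(w_j)$. Otherwise set
$$D_\ell\leftarrow\frac1{nq_\ell}\sum_{i\in A_\ell\cap B_\ell}\frac{\nabla f_i(w_j)-\nabla f_i(w_{j_{\ell+1}})}{\pi_i}.$$
2. Set $\hat g_j=\sum_\ell D_\ell$ and $w_{j+1}=w_j-\hat g_j/(2L)$.

Return $w_j$ for a uniformly random $j<\bar T$.

*Proof of the upper bound in Theorem 1.* Write $\gamma^2=\varepsilon^2$ for stationarity and $\gamma^2=c\varepsilon$ for PL.

*Error of one level.* Consider the filtration generated by the sets $B_h$ and the overlaps $A_\ell\cap B_\ell$, in the order in which they are formed. It determines the iterates. By Bayes' rule, $\pi_i$ is the conditional probability that $i\in A_\ell$. Thus the indicators of the next overlap are conditionally independent, with means $q_\ell\pi_i$.

It follows that $D_\ell$ is conditionally unbiased for $\nabla F(w_{j_\ell})-\nabla F(w_{j_{\ell+1}})$. It is exact if $q_\ell=1$. Otherwise, (5) and the choice of $q'_\ell$ give $\pi_i\ge q'_\ell/2$. Moreover,
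$$nq_\ell q'_\ell\ge\lambda K_\ell K_{\ell+1}/n\ge\lambda P_{\ell+1}^2/2 .$$
The conditional variance of $D_\ell$ is therefore at most
$$\frac{4L^2\|w_{j_\ell}-w_{j_{\ell+1}}\|^2}{\lambda P_{\ell+1}^2}.$$

The estimate $D_h$ is conditionally unbiased for $\nabla F(w_{j_h})$, and is exact if $q_h=1$. Otherwise $N<n$ and $K_h\ge\max\{N,P_h^2\}$. Its conditional variance is at most $(\sigma^2+2\|\nabla F(w_{j_h})\|^2)/(\lambda K_h)$, which is at most
$$\frac1\lambda\Big(\gamma^2+4\|\nabla F(w_j)\|^2+\frac{4L^2\|w_j-w_{j_h}\|^2}{P_h^2}\Big).$$

*Convergence.* The means of the levels telescope to $\nabla F(w_j)$. Their errors are distinct martingale differences, so they are orthogonal. Put
$$U=\sum_j\mathbb E\|w_{j+1}-w_j\|^2,\qquad V=\sum_j\mathbb E\|\nabla F(w_j)\|^2 .$$
Cauchy–Schwarz within each period gives $\sum_j\mathbb E\|w_{j_\ell}-w_{j_{\ell+1}}\|^2\le P_{\ell+1}^2U$ and $\sum_j\mathbb E\|w_j-w_{j_h}\|^2\le P_h^2U$. Hence
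$$\sum_j\mathbb E\|\hat g_j-\nabla F(w_j)\|^2\le L^2U+\frac V2+\frac{\bar T\gamma^2}{100}.$$
Smoothness gives
$$F(w_{j+1})\le F(w_j)-\frac{\|\nabla F(w_j)\|^2}{4L}-\frac L2\|w_{j+1}-w_j\|^2+\frac{\|\hat g_j-\nabla F(w_j)\|^2}{4L}.$$
Summing over $j$, we obtain
$$\frac V{\bar T}\le\frac{8L(F(w_0)-F^\star)}{\bar T}+\frac{\gamma^2}{50}. \tag{6}$$
For stationarity, the right side is at most $0.06\,\varepsilon^2$. For PL, the output has expected error at most $(F(w_0)-F^\star)/50+\varepsilon/100$. Restarting from the output $\lceil\log(\Delta/\varepsilon)\rceil$ times brings the expected error below $\varepsilon/10$.

*Runtime.* If $h=0$, the expected time is at most $CT\lambda\nu_N\log n$. Suppose $h\ge1$. Level $\ell$ is probed at most $1+\bar T/P_\ell$ times. By (1),
$$\nu_{nq_\ell}\le\lambda\min\{4P_\ell\omega,\ 4T\omega+2\nu_N\},$$
where the second bound uses $K_\ell\le\max\{K,2N\}$ and $P\le T$. The probes of one level therefore take expected time at most $C\lambda(T\omega+\nu_N)\log n$.

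A reference round either costs as much as a probe of the next level, or has $\nu_n\le2(P_{\ell+1}/P_\ell)\nu_{nq_\ell}$. The period ratio is $2$, except at level $0$, where it is $P\le T$. So the reference rounds obey the same bound.

Summing over levels gives expected time at most $C\Theta\log^3n$ per run. Markov's inequality, applied to the error and to the time, finishes the proof. ∎

## V. Comparisons

In this section, $T\ge n$ and $n$ is sufficiently large. The lower bounds hold for either goal. We compare them with the upper bound for stationarity; for PL, that upper bound has the extra factor $\log(\Delta/\varepsilon)$.

### A. Alternating $k$ versus nondecreasing $k$

**Corollary 1.** *Let $N=n$, and let the response times be gamma with fixed shape $\alpha>2$. Consider any protocol made of fastest-$k$ rounds without timeouts, in which $k$ is chosen adaptively before each round and never decreases. Whatever its update rule, it needs time $\tilde\Omega(Tn^{-1/(2\alpha)})$. Algorithm 1 needs time $\tilde O(Tn^{-1/(\alpha+2)})$.*

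*Proof.* Constants here may depend on $\alpha$. While $k\le\sqrt n$, group consecutive rounds into intervals containing between $\sqrt n$ and $2\sqrt n$ responses; the last group may be smaller. At most $2j\sqrt n$ workers respond in any $j$ such intervals, and the responders of each round are uniform. Each interval therefore contributes at most $4j$ to $\mathbb EY_j$ and at most $2\sqrt n$ to $Y_\infty$.

Once $k>\sqrt n$, place a boundary immediately after each broadcast. None of these jobs is fresh. By (3), $\mathbb EY\le C\,\mathbb ES$.

By Markov's inequality, a round lasts at least $(k/n)^{1/\alpha}/C$ with conditional probability at least $1/2$. Hence the sum of $(k/n)^{1/\alpha}$ over the rounds started by time $t$ has expectation at most $C(1+t)$. By subadditivity of $x^{1/\alpha}$, each full group and each large round contributes at least $n^{-1/(2\alpha)}$ to that sum. Thus $\mathbb ES\le C(1+t)n^{1/(2\alpha)}$, and Proposition 1 applies. ∎

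### B. Comparison to asynchronous SGD

Asynchronous SGD lets every job finish. The next result covers all protocols with this property, including those that keep workers idle, store gradients, or discard stale ones.

**Corollary 2.** *With $\mathrm{Exp}(1)$ response times, every protocol that never cancels a job needs time*
$$\tilde\Omega\big(T\min\{\sqrt{N/n},\,n^{-1/3}\}\big).$$
*Algorithm 1 needs time $\tilde O(T\min\{N/n,\,n^{-1/2}\})$. The ratio is $\tilde\Omega(n^{1/6})$ for every $N$.*

*Proof.* Use intervals of length $\tau=\min\{\sqrt{N/n},n^{-1/3}\}$. By time $t$, each worker starts at most $1+t$ jobs in expectation. A fresh job lasts at most $\tau$. If its age is less than $j$, its predecessor lasted at most $j\tau$. Since durations are independent,
$$\mathbb EY_\infty\le n(1+t)\tau,\qquad \mathbb EY_j\le n(1+t)j\tau^2 .$$
Now (3) gives $\mathbb E[S+Y]\le C(1+t)/\tau$. Apply Proposition 1. ∎

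### C. Comparison to shuffled polling

Suppose instead that the master obtains one gradient at a time, at a point of its choice, from workers taken in a prescribed order. The survey [20] notes that existing lower bounds for shuffled orders are specific to particular algorithms.

**Corollary 3.** *Let $N=n$. If the order is cyclic, or is an independent uniform permutation in every pass, every algorithm needs $\tilde\Omega(n^{2/3}T)$ gradients. If the order is iid uniform, $\tilde O(\sqrt n\,T)$ gradients suffice.*

*Proof.* Use intervals of $m=\lceil n^{2/3}\rceil$ queries. In either of the first two orders, a worker's appearances in consecutive passes lie within $d$ queries of each other with probability at most $(d/n)^2$. Each pass thus contributes at most $(jm)^2/n$ to $\mathbb EY_j$. By (3), it contributes $O(n^{1/3}\log n)$ to $\mathbb E[S+Y]$. Apply Proposition 1.

For iid order, implement Collect by reading responses until enough distinct workers have appeared. The analysis of Section IV then applies with $\nu_k=k$ and $\omega=O(\sqrt n)$. ∎

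## Appendix: Proof of Proposition 1

### A. The hard instance

The objective has a descending path made of hidden orthogonal edges. Among any $a$ consecutive edges, one has length of order $a$, up to a cap. The loss falls only linearly along an edge, so these long edges cost just a logarithmic factor in the initial gap. They force a useful query to lie far from the worker's older queries.

Fix $N'\in[1,n]$ and $M_0\ge32$. Let $J$ be the largest power of two not exceeding $\max\{2,\min\{\sqrt{N'},M_0\}\}$. Put $B=\lfloor M_0/J\rfloor$ and $M=BJ\in[M_0/2,M_0]$. Then $J\le2\sqrt{N'}$, and $J>\sqrt{N'}/2$ whenever $B>1$.

We work in $(\mathbb R^D)^B$ and write $x=(x^0,\dots,x^{B-1})$. For $0\le l<M$, let $e_l$ lie in block $\lfloor l/J\rfloor$. The vectors in each block form an independent, uniformly random orthonormal frame. Define
$$d_l=\gcd(l,J),\qquad v_j=2\sum_{l<j}d_le_l,\qquad \Gamma=\sum_l(2d_l-1)=M(1+\log J).$$
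The first edge in each block has $d_l=J$, and $\sum d_l^2\le\frac32J^2$ within a block. Put
$$\varepsilon_0=1/250,\qquad \beta=10^{-3}/\Gamma,\qquad R=40(\|d\|+\sqrt{N'}).$$

Let $H(z)=z^2$ on $[0,1]$ and $H(z)=2z-1$ for $z>1$. With $y_l=\langle x,e_l\rangle$, define
$$\Phi(x)=\max_{1\ge z_0/d_0\ge\dots\ge z_{M-1}/d_{M-1}\ge0}\ \sum_l\big[2z_l(y_l-\beta)-2z_l^2+H(z_l)\big].$$
The maximand is $2$-strongly concave in $z$. So the maximizer $z=z(x)$ is unique and $1$-Lipschitz, and $\nabla\Phi=2\sum_lz_le_l$. Also $0\le\Phi(x)\le2\|d\|\|x\|$. If $y_l\le\beta$ on a final segment of indices, then $z_l=0$ on that segment.

Write $r=x-\nabla\Phi(x)$. Completing the square gives
$$\tfrac12\|x\|^2-\Phi(x)=\tfrac12\|r\|^2-\sum_lH(z_l)+2\beta\sum_lz_l . \tag{7}$$
The maximizer is characterized by
$$\sum_l\xi_l\big(\langle r,e_l\rangle-\beta+\min\{z_l,1\}\big)\le0\quad\text{for every feasible direction }\xi\text{ at }z. \tag{8}$$

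Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$, with $|\chi'|\le4$. Write $\chi_R=\chi(\|x\|/R)$.

For the noise, take independent Gaussian orthogonal ensemble matrices
$$\hat A_{i,b}=\begin{pmatrix}*&\zeta_{i,b}^\top\\ \zeta_{i,b}&A_{i,b}\end{pmatrix}$$
of size $D+1$, with off-diagonal variance $1/D$. Set $s=\sqrt{N'}$ if $B=1$ and $s=B^{-1/2}$ otherwise. Let $\hat x^b=(s,x^b)$. Define the *fading factors* by $\chi_{B-1}=1$ and
$$\chi_b=\chi\big(2y_{(b+1)J}/\|\hat x^b\|\big)\qquad(b<B-1).$$
Finally, let
$$h_i(x)=\theta\chi_R\sum_b\chi_b\Big(s\langle\zeta_{i,b},x^b\rangle+\tfrac12\langle x^b,A_{i,b}x^b\rangle\Big),$$
$$f_i(x)=\tfrac12\|x\|^2-\chi_R\Phi(x)-\varepsilon_0\sum_{j<M}\chi(2\|x-v_j\|)\,y_j+h_i(x). \tag{9}$$
Here $\theta$ is a small positive absolute constant, except that $\theta=0$ if $N'<2$.

We call the terms of the sum in (9) *bumps*. They have disjoint supports, and each, including its factor $\varepsilon_0$, has gradient of norm at most $5\varepsilon_0$.

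**Lemma 2.** *With probability tending to $1$ as $D\to\infty$, the following hold for an absolute constant $C_1$.*

1. *Each $f_i$ is $C_1$-smooth, and $\|\nabla f_i-\nabla F\|^2\le N'-1+\|\nabla F\|^2$.*
2. *$F(0)-F^\star\le3\Gamma$, and $F$ is PL with constant $1/(C\Gamma)$.*
3. *If $\|x\|\ge R$, or if $y_l\le\beta$ for all $l\ge M/2$, then $\|\nabla F(x)\|>\varepsilon_0/2$ and $F(x)-F^\star\ge M/4$.*

*Proof.* With probability tending to $1$, every $\|\hat A_{i,b}\|\le3$, and every average $\frac1n\sum_i\hat A_{i,b}$ has norm at most $3/\sqrt n$. We work on this event. Put $\bar h=\frac1n\sum_ih_i$ and $g=\|\nabla F(x)\|$.

*Noise bounds.* Call block $b$ *active* if $b=B-1$ or $y_{(b+1)J}<\|\hat x^b\|/2$. Inactive blocks contribute nothing to $h_i$ or its gradient. The numbers $u_b=z_{bJ}/J$, with $u_B=0$, are nonincreasing in $[0,1]$. We have
$$\|\hat x^b\|\le s+\|r^b\|+\tfrac52Ju_b,\qquad y_{(b+1)J}\ge2Ju_{b+1}-\|r^{b+1}\| .$$
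For an active block, with $r^B=0$, these give
$$\tfrac34Ju_b\le2J(u_b-u_{b+1})+\tfrac12(s+\|r^b\|)+\|r^{b+1}\| .$$
Squaring and summing yields
$$\sum_{b\text{ active}}\|\hat x^b\|^2\le C(N'+\|r\|^2). \tag{10}$$

The first two derivatives of $\chi_b$ are $O(\|\hat x^b\|^{-1})$ and $O(\|\hat x^b\|^{-2})$, and each summand of $h_i$ involves at most two adjacent blocks. The product rule and (10) show that $h_i$ is $C\theta$-smooth and that $\|\nabla h_i\|\le C\theta(\sqrt{N'}+\|r\|)$. Both bounds hold for $\bar h$ with an extra factor $n^{-1/2}$.

Also $|\bar h|\le C\theta(J+\|r\|^2)$. For $B>1$, this follows from (10), $N'<4J^2$ and $J\le2\sqrt n$. For $B=1$, use $|\bar h|\le C\theta(\|x\|+\|x\|^2/\sqrt n)$ and $\|x\|\le\|r\|+\frac52J$. We choose $\theta$ small enough that $\bar h$ is $\frac12$-smooth and
$$\|\nabla\bar h\|\le\tfrac{\varepsilon_0}8(1+\|r\|),\qquad|\bar h|\le\tfrac1{16}(J+\|r\|^2). \tag{11}$$

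*Part 1.* The function $\chi_R\Phi$ is $C$-smooth, and its gradient has norm at most $10\|d\|$. Treating $\|x\|\le R/2$ and $\|x\|>R/2$ separately gives $\|r\|\le3\|x-\nabla(\chi_R\Phi)\|$. Together with (9) and (11), this implies
$$\|r\|\le4g+16\varepsilon_0 . \tag{12}$$
Part 1 follows from the noise bounds, after decreasing $\theta$ if necessary.

*Points with small gradient.* Suppose $g\le\varepsilon_0/2$, so that $\|r\|\le18\varepsilon_0$. The indices with $z_l<d_l$ form a final segment $I=\{j,\dots,M-1\}$, possibly empty. The restriction $z_I$ is a feasible direction, so (8) gives
$$\|z_I\|\min\{\|z_I\|,1\}\le\sum_{l\in I}z_l\min\{z_l,1\}\le(\|r\|+\beta\sqrt M)\|z_I\| .$$
Hence $\|z_I\|\le\|r\|+\beta\sqrt M$, and $\|x-v_j\|\le\|r\|+2\|z_I\|<1/4$.

If $j<M$, increasing $z_j$ alone is feasible, so (8) gives $\langle r,e_j\rangle\le\beta$. Near $x$, we have $\chi_R=1$, and the bump at $v_j$ equals $\varepsilon_0y_j$. Therefore
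$$\langle\nabla F,e_j\rangle\le\beta-\varepsilon_0+\varepsilon_0/4<-\varepsilon_0/2,$$
a contradiction. So $g\le\varepsilon_0/2$ is possible only within distance $1/4$ of $v_M$.

On that ball, (8) shows that $z=d$. There $F=\frac12\|x-v_M\|^2+\bar h+\text{const}$, which is $\frac12$-strongly convex. Since $F$ is coercive, its global minimizer lies in the ball. Thus $F-F^\star\le g^2$ on the ball.

*Parts 2 and 3.* We have $F(0)=0$. By (7) and (11),
$$F(x)\ge-\sum_lH(z_l)-1-\tfrac J{16},\qquad F(v_M)\le-\Gamma+1+\tfrac J{16},\qquad F(x)\le\|r\|^2+J+2 .$$
For the last inequality when $\chi_R<1$, use $\|r\|\ge0.9\|x\|$.

The first inequality gives $F(0)-F^\star\le3\Gamma$. If $g>\varepsilon_0/2$, the third inequality and (12) give $F-F^\star\le C(g^2+\Gamma)\le C\Gamma g^2$. This proves Part 2.

A point as in Part 3 lies outside the ball around $v_M$, so $g>\varepsilon_0/2$. If $y_l\le\beta$ for all $l\ge M/2$, then $\sum_lH(z_l)\le\Gamma-M/2$, and $F-F^\star\ge M/2-2-J/8\ge M/4$. If $\|x\|\ge R$, then $F(x)\ge0$, which gives the same conclusion. ∎

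**Scaling.** Take $M_0=c_1T/\log n$, so that $\Gamma\le3c_1T$. Since $S\ge1$, the hypothesis of Proposition 1 forces $M_0\ge32$ when $c_0$ is small. Replace $f_i(x)$ by $(\gamma^2C_1/L)\,f_i(Lx/(\gamma C_1))$, where
$$\gamma=2\varepsilon/\varepsilon_0\ \text{ for stationarity},\qquad\gamma^2=16L\varepsilon/(C_1M_0)\ \text{ for PL}.$$
Set $N'=\min\{n,1+\sigma^2/\gamma^2\}$, so that $N'\ge N/(C\log n)$.

For small $c_1$, Lemma 2 shows that the scaled instance is admissible. In the PL case, its initial gap is at most $144\,\varepsilon\log n$. Every point described in Part 3 fails the goal. It remains to show, in unscaled units, that the output is usually such a point.

### B. An auxiliary run

We divide the run into *stages* $m=0,1,\dots$. In stage $m$, the directions $e_0,\dots,e_{2m}$ are *revealed*, and $u=e_{2m+1}$ is the *current* direction. Its edge has $d_{2m+1}=1$. Let $b$ denote its block.

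Define $f_i^m$ from (9) by three changes:

- keep only $z_0,\dots,z_{2m+1}$ in $\Phi$;
- keep only the bumps at $v_0,\dots,v_{2m+1}$;
- replace by $1$ every fading factor involving an $e_l$ with $l>2m+1$.

Then $f_i^m$ depends on no direction after $u$. Its value and gradient agree with those of $f_i$ at $x$ if $\|x\|\ge R$, or if
$$y_l<\beta\ \text{ for all }l\ge2m+2\qquad\text{and}\qquad\|x-v_{2m+2}\|>1/2. \tag{13}$$
Indeed, under (13) the omitted $z_l$ and bumps vanish near $x$. The omitted fading factors equal $1$ because $\beta\le s/4$.

In the auxiliary run, a job started in stage $m$ is answered using $f_i^m$. An *event* is a job completion or an interval boundary. At each event, we first record the at most $n$ queries in progress. If the event is a completion, we then record the returned gradient.

For each block $b'$, let $W_{b'}\subset\mathbb R^D$ be the span of the block-$b'$ parts of all recorded vectors and revealed directions. Put
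$$Z=\|P_{W_b}u\|^2,$$
where $P_W$ denotes orthogonal projection. A stage ends at each interval boundary, and also after any completion that leaves $Z\ge1/2$. We then reveal the next two directions.

Stop the run after $Q$ completions or $\lceil M/8\rceil$ stages. By hypothesis, we can choose $Q$ independently of $D$ so that the first limit is reached with probability at most $0.01$. All dimensions $\dim W_{b'}$ are now bounded independently of $D$. Below, $o(1)$ refers to $D\to\infty$.

*Step 1: future directions.* The spaces at the end of stage $m$, before the next revelation, are determined by $e_0,\dots,e_{2m+1}$, the noise matrices, and the randomness of the timing and the protocol. Given these, every later $e_l$ is uniform on the unit sphere of a subspace of dimension at least $D-M$. So, with probability $1-o(1)$, for all stages $m$,
$$\|P_{W_{b'}}e_l\|<\beta/(2R)\quad\text{at the end of stage }m,\text{ for all }l\ge2m+2, \tag{14}$$
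where $b'$ is the block of $e_l$. For the same reason, every stage begins with $Z\le1/4$, with probability $1-o(1)$.

*Step 2: recording a query.* Condition on the randomness of the timing and the protocol. Given all answers, revealed directions and stage endings so far, the law of the instance is invariant under the orthogonal maps of block $b$ that fix $W_b$ pointwise.

This follows by induction over events. The prior is invariant, and a new query is determined by the history. Under maps that also fix this query, the answer is equivariant. Conditioning on the answer therefore preserves invariance under its stabilizer. The same reasoning applies to a revealed direction, and the test $Z\ge1/2$ is itself invariant.

Consequently, $P_{W_b^\perp}u$ has a conditionally uniform direction. Recording a query increases $Z$ by at most $1/(D-\dim W_b)=o(1)$ in expectation. With probability $1-o(1)$, we thus have $Z\le3/4$ whenever queries have just been recorded.

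*Step 3: the two runs agree.* A job that is started in stage $m$ and eventually completes has its query $x$ recorded during stage $m$. At that moment, the block-$b$ part of $x-v_{2m+1}$ lies in $W_b$. Since $v_{2m+2}=v_{2m+1}+2u$,
$$\|x-v_{2m+2}\|\ge2\sqrt{1-Z}\ge1 .$$
If $\|x\|<R$, then (14) supplies the rest of (13). Hence the real and auxiliary runs coincide with probability $1-o(1)$.

### C. The information in one answer

Consider a job of worker $i$, at a point $x$, that completes in stage $m$. We bound the increase $\delta Z$ caused by recording its gradient. If $\chi_R(x)=0$, then $\delta Z=0$, so assume $\chi_R(x)>0$.

The fading factor of block $b$ has been $1$ in all stages so far. Differentiating (9) shows that the block-$b$ part of the gradient equals
$$\chi_R\big[\phi u+\theta(s\zeta_{i,b}+A_{i,b}x^b)\big]\pmod{W_b}. \tag{15}$$
If the job started in an earlier stage, then $\phi=0$. Otherwise
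$$|\phi|\le2z_{2m+1}+\varepsilon_0\mathbf 1\big[\|x-v_{2m+1}\|<1/2\big]\le3,$$
where $z$ is the maximizer in the truncated $\Phi$.

Two cases are immediate. If $\theta=0$, then $\delta Z=0$ for jobs from earlier stages, and $\delta Z\le1\le2/N'$ for the others. If the worker's previous completed job also started in stage $m$, the present job is fresh with age $0$, and $\delta Z\le1$. Assume from now on that neither case holds.

*Step 4: new noise.* Let $x_1,\dots,x_p$ be this worker's earlier completed queries with $\chi_R>0$. They all started before stage $m$. By (15), $s\zeta_{i,b}+A_{i,b}x_t^b\in W_b$ for every $t$. Write
$$\hat x^b=\sum_t a_t\hat x_t^b+\rho e,$$
where $\rho\ge0$ and, if $\rho>0$, $e$ is a unit vector orthogonal to all the $\hat x_t^b$.

Condition on all hidden directions, the randomness of the timing and the protocol, the top-left entries of the noise matrices, and all their products with earlier completed queries having $\chi_R>0$. This information determines the run so far. It consists of adaptively chosen linear measurements of the Gaussian matrices.

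For a matrix from our ensemble,
$$\operatorname{Cov}(a^\top\hat Aa',\,f^\top\hat Af')=\big(\langle a,f\rangle\langle a',f'\rangle+\langle a,f'\rangle\langle a',f\rangle\big)/D .$$
Vectors in $\{0\}\times W_b^\perp$ are orthogonal to the first coordinate axis, to $e$, and to every $\hat x_t^b$. The projection of $\hat A_{i,b}e$ on this subspace is therefore uncorrelated with all the measurements. So the projection of (15) on $W_b^\perp$ is proportional to
$$\phi u_\perp+\theta\rho\,\xi,\qquad u_\perp=P_{W_b^\perp}u,\quad\xi\sim\mathcal N(0,P_{W_b^\perp}/D).$$
It follows that
$$\delta Z=\frac{\langle u_\perp,\phi u_\perp+\theta\rho\xi\rangle^2}{\|\phi u_\perp+\theta\rho\xi\|^2}.$$
We have $\|\xi\|\ge3/4$ with probability $1-o(1)$, and $\mathbb E\langle u_\perp,\xi\rangle^2\le1/D$. Using $\delta Z\le1$ when $|\phi|>\theta\rho/4$, we get
$$\mathbb E[\delta Z\mid\text{conditioning}]\le\frac{16\phi^2}{\theta^2\rho^2}+o(1). \tag{16}$$
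If $\phi=\rho=0$, then $\delta Z=0$. In particular, jobs started in earlier stages contribute only $o(1)$.

*Step 5: a useful query is far from the old ones.* Suppose the job started in stage $m$, and the worker's previous completed job started in stage $m-a'$, with $a'\ge1$. Let $I$ be the part of
$$\{2(m-a')+2,\dots,2m+1\}$$
that lies in block $b$. If there is no previous job, let $I$ consist of all indices of block $b$ up to $2m+1$, and put $a'=\infty$.

The set $I$ contains an even index $l^*$ with $d_{l^*}\ge\min\{a',J\}$. Indeed, either it contains the first index of the block, or it consists of $2a'$ consecutive integers and contains a multiple of the largest power of two not exceeding $2a'$.

The vector $\sum_ta_tx_t^b$ has norm at most $\|\hat x^b\|\le2R$, and it belonged to $W_b$ at the end of stage $m-a'$. On the event (14), its inner product with each $e_l$, $l\in I$, is at most $\beta$. Therefore
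$$\rho^2\ge\sum_{l\in I}(y_l-\beta)_+^2 . \tag{17}$$

If $z_{2m+1}>0$, the direction equal to $-d_l$ on $I$ and zero elsewhere is feasible in the truncated problem. By (8),
$$\sum_{l\in I}d_l(y_l-\beta)\ge\sum_{l\in I}d_l\big(2z_l-\min\{z_l,1\}\big)\ge\sum_{l\in I}d_lz_l\ge z_{2m+1}\sum_{l\in I}d_l^2 .$$
By Cauchy–Schwarz and (17), $\rho\ge z_{2m+1}d_{l^*}$. If $\|x-v_{2m+1}\|<1/2$, then $y_{l^*}-\beta\ge d_{l^*}$, so $\rho\ge d_{l^*}$. Together these give
$$|\phi|\le\frac{3\rho}{\min\{a',J\}}. \tag{18}$$

If $B>1$, then $J^2>N'/4$. If $B=1$, every finite $a'$ is at most $J$, and a first response has $\rho\ge s=\sqrt{N'}$. A job that starts and completes in one stage is fresh, and its age $a$ satisfies $a\le a'$, since every boundary ends a stage. Thus (16) and (18) bound its expected increment by
$$C\Big(\frac1{N'}+\frac1{(1+a)^2}\Big)+o(1).$$
The same bound covers the two immediate cases above.

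*Step 6: counting stages.* Since $N'\ge N/(C\log n)$, the increments of $Z$ over all stages have total expectation at most $C\log n\cdot\mathbb EY+o(1)$. Outside an event of probability $o(1)$, a stage that does not end at a boundary requires an increase of at least $1/4$. The expected number of completed stages is therefore at most
$$C\log n\cdot\mathbb E[S+Y]+o(1)\le Cc_0T/\log n+o(1).$$
For small $c_0$ and large $D$, this is at most $M/80$.

With probability at least $0.89$, the protocol thus reaches its deadline before either stopping limit, in a stage $m<M/8$. As in Step 1, its output then has norm at least $R$ or satisfies $y_l\le\beta$ for all $l\ge M/2$, except with probability $o(1)$.

By Step 3 and Lemma 2, with probability at least $0.8$ the random instance is admissible and the real protocol fails on it. Some fixed admissible instance therefore has success probability less than $2/3$. ∎
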